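\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dist}{\operatorname{dist}}
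\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Control sets with a nonempty interior at nonresonant singularities of smooth control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth, complete control-affine system on an arbitrary manifold, with zero as an admissible control, and a compact submanifold $K$ of singularities of its drift. Assume that, along $K$, the tangent space is spanned by $TK$, the image of the linearized drift, and the directions in which small controls of both signs are available. We prove that the Lie algebra rank condition on $K$ then yields a control set with a nonempty interior whose closure meets $K$. For a single singularity and a control range that is a neighborhood of zero, no weaker hypothesis on the linearization suffices. Under the strong rank condition, we also prove uniqueness for a class of nonlinear triangular systems. The known theorems for linear control systems on nilpotent and solvable groups, with compact generalized kernel in the nilradical, are special cases. A five-dimensional example shows that compactness of the set of singularities alone is not sufficient, even for linear control systems on nilpotent groups.
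\end{abstract}

{\small {\bf Keywords:} Control sets, Lie algebra rank condition, slow manifolds, linear control systems}

{\small {\bf Mathematics Subject Classification (2020):} 93B05, 93C10, 37D10, 22E25}

\section{Introduction}

A control set is a maximal region of approximate controllability. Those with a nonempty interior matter most, because under the Lie algebra rank condition (LARC) any two of their interior points are joined by a trajectory. It is natural to look for them around the singularities of the drift, and to ask how little one must assume, beyond the LARC, to find one there.

For nonlinear systems, the usual answers start from some form of local controllability, such as the inner pair condition \cite[Chapter 4]{CK} or a controllable linearization \cite{CSS, CS}. Another line of work relies on uniform hyperbolicity (see the survey \cite{Kawan}). Local controllability was also the starting point for linear control systems on Lie groups \cite{ADZ}. Da Silva and Rojas \cite{DR} removed it on nilpotent groups: if the derivation of the drift is invertible, the LARC gives exactly one control set with a nonempty interior. Their main theorem states the same for any drift with a compact set of singularities, and places that set in the closure of the control set. Da Silva \cite{DS1} then treated solvable groups, assuming that the generalized kernel of the drift in the nilradical is compact. In \cite{DS2} he studies uniqueness and structure on more general groups when existence is already known, and points to weak existence conditions as a direction for further research.

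We show here that existence requires neither a group structure nor linearity. Let $K$ be a compact submanifold of singularities of the drift of a smooth control-affine system on a manifold $M$. Write $A_x$ for the linearized drift at $x\in K$, and suppose that
\begin{equation}
\label{hautus}
T_xM=\im A_x+T_xK+\{Y_v(x);\ v\in V\}\qquad\mbox{for all }x\in K,
\end{equation}
where the last summand consists of the directions in which small controls of both signs are available. If the LARC holds on $K$, then some control set with a nonempty interior has a closure that meets $K$ (Theorem \ref{main}). The closure contains $K$ if $K$ is a point or an orbit of a connected group of symmetries. No hyperbolicity is assumed, and the control range has to contain the origin but may be one-sided or finite. The same theorem covers nondegenerate periodic orbits and nonresonant invariant tori of the drift.

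If $K$ is a point and the control range is a neighborhood of the origin, (\ref{hautus}) is the Hautus test at the single value zero. It is then exactly the condition on the linearization that makes the LARC sufficient (Corollary \ref{point} and Example \ref{sharp}). When (\ref{hautus}) fails, a nonzero Poincar\'e--Hopf index can take its place (Theorem \ref{index}). Uniqueness is false in this generality. We prove it, under the strong LARC, for nonlinear systems built from invertible linear blocks and compact connected groups (Theorem \ref{lifting}). Together these results contain the theorem of \cite{DS1}, and they give existence on every connected Lie group when the generalized kernel is compact (Corollary \ref{lcs}).

One correction is needed. The main theorem of \cite{DR} (Theorem 3.4 of the arXiv version) is false as stated: Example \ref{counter} is a linear control system on a nilpotent group, with the LARC and a circle of singularities, that has no control set with a nonempty interior. The statement becomes true when the {\it generalized} kernel is compact, and this is the version that we generalize.

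Our proof combines two known ideas. The first is the use of controls that are nonsingular at all states \cite{Coron, Sontag}, which \cite{DS1} also employs. We need a version with polynomial bounds, and obtain it by running Krener's argument \cite{Krener} in a free nilpotent Lie algebra, in the spirit of Sussmann \cite{Sussmann}. The second is the construction of slow manifolds that are invariant up to an error of arbitrarily high order (see \cite{MacKay}). Although $K$ may be destroyed by small perturbations, this error is smaller than what the controls can correct.

Section 2 fixes the setting and defines nonresonance. Section 3 opens with the polynomial estimate, and then treats existence in the nonresonant case, existence in the degenerate case, uniqueness, and linear control systems. Section 4 collects the examples that mark the limits of the results.

\subsection*{Notations}

Manifolds and vector fields are of class $C^\infty$ unless stated otherwise, and manifolds have no boundary. The flow of a vector field $X$ is $\rme^{tX}$, and $[X,Z]=dZ(X)-dX(Z)$. We regard $M$ as a closed submanifold of a Euclidean space, so that points and tangent vectors can be subtracted. The induced Riemannian distance is $\dist$; on compact sets it is comparable to the Euclidean one. Constants in the symbol $O(\cdot)$ are uniform on the compact set under consideration. Finally, $\T=\R/2\pi\Z$.

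\section{Background}

This section contains the definitions and elementary facts used later. General references are \cite{CK} for control sets and \cite{Jouan} for linear control systems.

\subsection{Control-affine systems}

A {\bf control-affine system} on a connected manifold $M$ is a family of equations
\begin{equation}
\dot{x}(t)=\XC(x(t))+\sum_{j=1}^m u_j(t)Y^j(x(t)),\qquad {\bf u}=(u_1,\ldots,u_m)\in\UC, \tag{$\Sigma_M$}
\end{equation}
where $\UC$ is the set of piecewise constant functions with values in $\Omega\subset\R^m$. The flow of the {\bf drift} $\XC$ is denoted by $\varphi_t$. For $u\in\R^m$ we put $Y_u:=\sum_j u_jY^j$ and $X_u:=\XC+Y_u$.

Our standing assumptions are that $\Omega$ contains the origin and spans $\R^m$, and that $X_u$ is complete for all $u\in\Omega$. We also fix a linear subspace $V\subset\R^m$ such that $\Omega$ contains a neighborhood of the origin of $V$. The choice $V=\{0\}$ is always possible, and one can take $V=\R^m$ in the usual case $0\in\inner\Omega$.

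The solutions define diffeomorphisms $\phi_{t,{\bf u}}$ of $M$, and we write
$$\OC^+_T(x):=\{\phi_{T,{\bf u}}(x);\ {\bf u}\in\UC\},\qquad \OC^+(x):=\bigcup_{T>0}\OC^+_T(x).$$
A {\bf group of symmetries} is a Lie group acting on $M$ by diffeomorphisms that commute with all the $\phi_{t,{\bf u}}$.

Let $\LC$ be the Lie algebra generated by $\XC,Y^1,\ldots,Y^m$, or equivalently by the $X_u$, $u\in\Omega$. Let $\LC_0$ be its ideal generated by $Y^1,\ldots,Y^m$. The {\bf LARC} holds at $x$ if $\LC(x)=T_xM$, and the {\bf strong LARC} holds at $x$ if $\LC_0(x)=T_xM$. Both conditions are open in $x$.

\begin{definition}
A nonempty set $D\subset M$ is a {\bf control set} if it is maximal among the sets with the following two properties:
\begin{itemize}
\item[(i)] from each $x\in D$ starts a trajectory that stays in $D$ for all positive times;
\item[(ii)] $D\subset\cl\OC^+(x)$ for each $x\in D$.
\end{itemize}
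\end{definition}

We detect interior points of control sets by a robust form of reachability:
$$x\prec y\qquad:\Longleftrightarrow\qquad (x,y)\in\inner\{(x',y')\in M\times M;\ y'\in\OC^+(x')\}.$$

\begin{proposition}
\label{basic}
The following statements hold.
\begin{enumerate}
\item The relation $\prec$ is open. If $x\prec y$, $x\in\OC^+(x')$ and $y'\in\OC^+(y)$, then $x'\prec y$ and $x\prec y'$. In particular, $\prec$ is transitive.
\item Two control sets $D_1,D_2$ coincide if there are $x_i\in D_i$ with $x_1\in\cl\OC^+(x_2)$ and $x_2\in\cl\OC^+(x_1)$. In particular, distinct control sets are disjoint.
\item If $x\prec y\prec x$, then $x$ and $y$ lie in the interior of the same control set.
\item A control set with a nonempty interior is invariant under every connected group of symmetries.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Concatenate controls and use that the $\phi_{t,{\bf u}}$ are homeomorphisms.

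2. The relation $y\in\cl\OC^+(x)$ is transitive, by continuity of the $\phi_{t,{\bf u}}$. Hence $D_1\cup D_2$ satisfies (i) and (ii), and maximality applies.

3. The set $D_0:=\{z;\ z\in\OC^+(x),\ x\in\OC^+(z)\}$ is a neighborhood of $x$ and of $y$. It is a union of periodic trajectories through $x$, so it satisfies (i) and (ii). As in item 2, the union of all supersets of $D_0$ with these properties has them too. This union is a control set.

4. A symmetry maps a control set $D$ onto a control set. If $\inner D\neq\emptyset$, the image meets $D$ for all group elements near the identity, and then it equals $D$. These elements generate the group.
\end{proof}

\subsection{Nonresonant invariant manifolds}

\begin{definition}
\label{nonres}
Let $K\subset M$ be a nonempty, compact, connected submanifold, invariant under $\varphi_t$. We call $K$ {\bf nonresonant} if every smooth section $Z$ of $TM|_K$ can be written as
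\begin{equation}
\label{cohom}
Z(\theta)=[\XC,h](\theta)+w(\theta)+Y_{\beta(\theta)}(\theta),\qquad\theta\in K,
\end{equation}
with $h$ a compactly supported vector field on $M$, $w$ a vector field on $K$, and $\beta:K\to V$ a smooth map.
\end{definition}

\begin{proposition}
\label{cases}
Let $K$ be a nonempty, compact, connected, invariant submanifold.
\begin{enumerate}
\item If $K$ consists of singularities of $\XC$, it is nonresonant if and only if (\ref{hautus}) holds. This is so whenever $T_xK$ is the generalized kernel of $A_x$ for all $x\in K$.
\item A periodic orbit is nonresonant if $1$ is not an eigenvalue of its linearized Poincar\'e map.
\item Suppose that there are coordinates $(\theta,z)\in\T^k\times\R^l$ near $K=\{z=0\}$ in which $\XC=(\omega+O(|z|),\ Lz+O(|z|^2))$, with $\omega$ and $L$ constant. If $\|(i\langle j,\omega\rangle-L)^{-1}\|\leq C(1+|j|)^{\tau}$ for some $C,\tau$ and all $j\in\Z^k$, then $K$ is nonresonant.
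\end{enumerate}
\end{proposition}

\begin{proof}
Since $\XC$ is tangent to $K$, the restriction $[\XC,h]|_K$ depends only on $h|_K$, which can be any section of $TM|_K$.

1. Here $[\XC,h](x)=-A_xh(x)$, so (\ref{hautus}) is necessary. Conversely, (\ref{hautus}) says that the bundle map $(h,w,v)\mapsto -A_xh+w+Y_v(x)$ is onto, and so it has a smooth right inverse. For the last claim, note that $A_x$ is invertible on an invariant complement of its generalized kernel.

2. Modulo $TK$ and with $\beta=0$, (\ref{cohom}) is an inhomogeneous periodic linear equation on the normal bundle. Its monodromy does not have the eigenvalue $1$, so it has a periodic solution.

3. Modulo $TK$ and with $\beta=0$, (\ref{cohom}) reads $\partial_\omega h-Lh=Z$. It is solved by a Fourier series with rapidly decreasing coefficients.
\end{proof}

\subsection{Linear control systems}

Let $G$ be a connected Lie group with Lie algebra $\fg$. A system $\Sigma_G$ is a {\bf linear control system (LCS)} if the $\varphi_t$ are automorphisms of $G$ and the $Y^j$ are right-invariant. Then $(d\varphi_t)_e=\rme^{tA}$ for a derivation $A=A_e$ of $\fg$, and (see \cite{DR, Jouan})
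\begin{equation}
\label{translation}
\phi_{t,{\bf u}}(xg)=\phi_{t,{\bf u}}(x)\varphi_t(g),\qquad x,g\in G.
\end{equation}
The ideal $\LC_0$ is the smallest $A$-invariant subalgebra of $\fg$ containing the $Y^j$, and $\LC=\R\XC+\LC_0$. As $\XC(e)=0$, the LARC at $e$ means that $\LC_0=\fg$, and it implies the strong LARC on all of $G$.

The singularities of $\XC$ form a closed subgroup, whose identity component we denote by $F$. By (\ref{translation}), right translations make $F$ a group of symmetries. The {\bf generalized kernel} $G_0$ is the connected subgroup with Lie algebra $\fg_0:=\ker A^{\dim G}$. For a connected $\varphi$-invariant subgroup $N$, we define $N_0$ and $\fn_0$ in the same way.

\begin{remark}
\label{compactkernel}
One always has $\fg=A\fg+\fg_0$ and $F\subset G_0$. If $G_0$ is compact, then $F=G_0$. Indeed, a one-parameter group of automorphisms of a compact connected Lie group is inner, so $A|_{\fg_0}$ is semisimple. Being nilpotent as well, it vanishes.
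\end{remark}

\section{Control sets of control-affine systems}

All the results of this section rest on one technical lemma. It provides a single short control whose endpoint, from every state in a compact set, is the center of a reachable ball of polynomial size.

\begin{lemma}
\label{ball}
Assume the LARC on a compact set $Q\subset M$. There are $u_1,\ldots,u_k\in\Omega$, positive numbers $a_1,\ldots,a_k,\delta_0$ and an integer $s\geq1$ such that the maps
$$g_\delta:=\rme^{\delta a_kX_{u_k}}\circ\cdots\circ\rme^{\delta a_1X_{u_1}}$$
satisfy, for all $x\in Q$, $y\in M$ and $0<\delta\leq\delta_0$,
$$\dist(y,g_\delta(x))<\delta^s\qquad\Longrightarrow\qquad x\prec y.$$
\end{lemma}

\begin{proof}
Let $Q'$ be a compact neighborhood of $Q$ on which the LARC holds. The inequality above is an open condition on $(x,y)$, so it suffices to show that it implies $y\in\OC^+(x)$ for all $x\in Q'$. By compactness, there are a finite set $\Omega_0\subset\Omega$ and an integer $r\geq1$ such that the iterated brackets of length at most $r$ of the $X_u$, $u\in\Omega_0$, span $T_xM$ for all $x\in Q'$. Let $\ff$ be the free $r$-step nilpotent Lie algebra with generators $\xi_u$, $u\in\Omega_0$.

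{\bf Step 1:} There are $u_1,\ldots,u_k\in\Omega_0$ and $a_1,\ldots,a_k>0$ such that $\ff$ is spanned by
$$p_i:=\rme^{a_1\ad\xi_{u_1}}\cdots\rme^{a_{i-1}\ad\xi_{u_{i-1}}}\xi_{u_i},\qquad i=1,\ldots,k.$$

Choose a finite sequence $(u_i,a_i)$ for which the span $W$ of the $p_i$ has maximal dimension, and put $\Theta:=\rme^{a_1\ad\xi_{u_1}}\cdots\rme^{a_k\ad\xi_{u_k}}$. Extending the sequence cannot enlarge $W$. Therefore
$$\Theta\,\rme^{b_1\ad\xi_{v_1}}\cdots\rme^{b_l\ad\xi_{v_l}}\xi_v\in W$$
for all $l\geq0$, all $v_1,\ldots,v_l,v\in\Omega_0$ and all $b_1,\ldots,b_l>0$. This expression is a polynomial in $b$, so its coefficients lie in $W$. The coefficient of $b_1\cdots b_l$ is $\Theta[\xi_{v_1},[\ldots,[\xi_{v_l},\xi_v]\ldots]]$. Such brackets span $\ff$ and $\Theta$ is invertible, whence $W=\ff$.

\medskip

For $t\in\R^k$, put $E_t:=\rme^{t_kX_{u_k}}\circ\cdots\circ\rme^{t_1X_{u_1}}$, so that $g_\delta=E_{\delta a}$. Let $\sigma(t,x)$ be the minimum of $|\eta\circ\partial_tE_t(x)|$ over the unit covectors $\eta$ at $E_t(x)$.

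{\bf Step 2:} There is $c>0$ such that $\sigma(\delta a,x)\geq c\delta^{r-1}$ for all $x\in Q'$ and all small $\delta>0$.

By the chain rule,
$$\partial_{t_i}E_t(x)=(dE_t)_xW_i(t,x),\qquad W_i(t,\cdot):=(\rme^{t_1X_{u_1}})^*\cdots(\rme^{t_{i-1}X_{u_{i-1}}})^*X_{u_i}.$$
For $p\in\ff$ homogeneous of degree $j\leq r$, let $\widehat p$ be the vector field obtained by substituting $X_u$ for $\xi_u$, and put $\mathrm{ev}_\delta(p):=\delta^{j-1}\widehat p$. This defines a linear map $\mathrm{ev}_\delta$ on $\ff$, because $\ff$ agrees with the free Lie algebra in degrees up to $r$. Since $\frac{d}{dt}(\rme^{tX})^*Z=(\rme^{tX})^*[X,Z]$, Taylor's formula gives
$$W_i(\delta a,x)=\mathrm{ev}_\delta(p_i)(x)+O(\delta^r).$$
By Step 1, each iterated bracket $p$ of the generators, of length $j\leq r$, can be written as $p=\sum_i\lambda_ip_i$. Hence
$$\delta^{j-1}\widehat p(x)=\sum_i\lambda_iW_i(\delta a,x)+O(\delta^r).$$
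There are finitely many such brackets. By compactness, there is $c_0>0$ such that each unit covector $\eta$ at a point $x\in Q'$ satisfies $|\eta(\widehat p(x))|\geq c_0$ for one of them. For $\delta\leq1$ we obtain
$$c_0\delta^{r-1}\leq C\max_i|\eta(W_i(\delta a,x))|+C\delta^r,$$
with $C$ independent of $x,\eta,\delta$. The inverses of the maps $(dE_{\delta a})_x$ are uniformly bounded, and the step follows.

{\bf Step 3:} The lemma holds with $s=2r+1$.

Let $\mathcal B\subset\R^k$ be the open ball with center $\delta a$ and radius $\delta^{r+1}$. For small $\delta$ its points have positive coordinates, so $E_t(x)\in\OC^+(x)$ for $t\in\mathcal B$. The function $\sigma$ is the $(\dim M)$-th singular value of a matrix that depends smoothly on $(t,x)$. It is therefore Lipschitz in $t$ near $0$, uniformly in $x\in Q'$. By Step 2, $\sigma\geq\frac c2\delta^{r-1}$ on $\mathcal B\times Q'$ for small $\delta$. In particular, $t\mapsto E_t(x)$ is a submersion on $\mathcal B$.

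Assume also that $\delta\leq c/2$, and let $\dist(y,g_\delta(x))<\delta^{2r+1}$. Join $g_\delta(x)$ to $y$ by a smooth curve of length $\ell<\frac c2\delta^{2r}$. Lift this curve, starting at $\delta a$, orthogonally to the fibers of the submersion. As long as it exists, the lift has length at most $\frac2c\delta^{1-r}\ell<\delta^{r+1}$. It thus stays in a compact subset of $\mathcal B$ and exists up to the end. Its endpoint $t$ satisfies $E_t(x)=y$.
\end{proof}

The lemma also gives the familiar exact controllability in the interior of a control set, which we record for our general control ranges.

\begin{corollary}
\label{exact}
If the LARC holds on $M$ and $x,y$ are interior points of a control set $D$, then $x\prec y$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{ball} to a compact neighborhood of $y$. For small $\delta$, the point $z:=g_\delta^{-1}(y)$ lies in $D$ and satisfies $z\prec y$. Since $z\in\cl\OC^+(x)$, the open set $\{z';\ z'\prec y\}$ meets $\OC^+(x)$. Hence $x\prec y$.
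\end{proof}

In the next two subsections, $K$ is a compact set on which the LARC holds. We fix a compact neighborhood $Q$ of $K$ with the same property, take $g_\delta$ and $s$ from Lemma \ref{ball}, and define
$$\Phi_\varepsilon(x,v):=g_{\varepsilon^2}\left(\rme^{\varepsilon X_v}(x)\right),\qquad \varepsilon\in\R,\quad x\in M,\quad v\in V\mbox{ near }0.$$
This map is smooth in all its variables, and
\begin{equation}
\label{firstorder}
\Phi_0(x,v)=x,\qquad \partial_\varepsilon\Phi_\varepsilon(x,v)|_{\varepsilon=0}=X_v(x).
\end{equation}
For $(x,v)$ in a fixed small neighborhood of $K\times\{0\}$ and all small $\varepsilon>0$, the point $\rme^{\varepsilon X_v}(x)$ lies in $Q\cap\OC^+(x)$. Therefore
\begin{equation}
\label{correction}
\dist(y,\Phi_\varepsilon(x,v))<\varepsilon^{2s}\qquad\Longrightarrow\qquad x\prec y.
\end{equation}

\subsection{The nonresonant case}

We first deform $K$ into manifolds that are almost invariant under $\Phi_\varepsilon$.

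\begin{lemma}
\label{formal}
Let $K$ be nonresonant. For every integer $\nu\geq2$ there are maps
$$\iota_\varepsilon:K\to M,\qquad\rho_\varepsilon:K\to K,\qquad\alpha_\varepsilon:K\to V,$$
jointly smooth in $(\varepsilon,\theta)$ for $\varepsilon$ near $0$, such that $\iota_0(\theta)=\theta$, $\alpha_0=0$, $\rho_\varepsilon(\theta)=\varphi_\varepsilon(\theta)+O(\varepsilon^2)$, and
\begin{equation}
\label{invariance}
\Phi_\varepsilon(\iota_\varepsilon(\theta),\alpha_\varepsilon(\theta))=\iota_\varepsilon(\rho_\varepsilon(\theta))+O(\varepsilon^\nu).
\end{equation}
\end{lemma}

\begin{proof}
For $\nu=2$, take $\iota_\varepsilon(\theta)=\theta$, $\rho_\varepsilon=\varphi_\varepsilon|_K$ and $\alpha_\varepsilon=0$, and use (\ref{firstorder}).

Suppose that the maps exist for some $\nu\geq2$. By Taylor's formula, the error in (\ref{invariance}) is $\varepsilon^\nu Z(\theta)+O(\varepsilon^{\nu+1})$ with $Z$ smooth. The vector $Z(\theta)$ is a limit of rescaled chords of $M$ whose endpoints tend to $\theta$, so it lies in $T_\theta M$. Choose $h,w,\beta$ as in (\ref{cohom}) and set
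$$\iota'_\varepsilon:=\rme^{\varepsilon^{\nu-1}h}\circ\iota_\varepsilon,\qquad\rho'_\varepsilon:=\rme^{\varepsilon^\nu w}\circ\rho_\varepsilon,\qquad\alpha'_\varepsilon:=\alpha_\varepsilon-\varepsilon^{\nu-1}\beta.$$
These maps still satisfy the three normalizations, because $\nu\geq2$.

For $x$ near $K$, $v\in V$ near $0$ and $b\in V$, consider
$$\Delta(\varepsilon,\tau):=\Phi_\varepsilon\left(\rme^{\tau h}(x),v-\tau b\right)-\rme^{\tau h}\left(\Phi_\varepsilon(x,v)\right).$$
This function vanishes for $\varepsilon=0$ and for $\tau=0$. By (\ref{firstorder}),
$$\partial_\varepsilon\partial_\tau\Delta(0,0)=(dX_v)_xh(x)-Y_b(x)-(dh)_xX_v(x)=-[X_v,h](x)-Y_b(x).$$
Consequently, locally uniformly in $(x,v,b)$,
$$\Delta(\varepsilon,\tau)=-\varepsilon\tau\left([X_v,h](x)+Y_b(x)+O(|\varepsilon|+|\tau|)\right).$$
Now take $\tau=\varepsilon^{\nu-1}$, $x=\iota_\varepsilon(\theta)=\theta+O(\varepsilon)$, $v=\alpha_\varepsilon(\theta)=O(\varepsilon)$ and $b=\beta(\theta)$. Up to terms of order $\varepsilon^{\nu+1}$, we get
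\begin{align*}
\Phi_\varepsilon(\iota'_\varepsilon(\theta),\alpha'_\varepsilon(\theta))
&\equiv\rme^{\tau h}\left(\Phi_\varepsilon(\iota_\varepsilon(\theta),\alpha_\varepsilon(\theta))\right)-\varepsilon^\nu\left([\XC,h](\theta)+Y_{\beta(\theta)}(\theta)\right)\\
&\equiv\iota'_\varepsilon(\rho_\varepsilon(\theta))+\varepsilon^\nu\left(Z(\theta)-[\XC,h](\theta)-Y_{\beta(\theta)}(\theta)\right)\\
&=\iota'_\varepsilon(\rho_\varepsilon(\theta))+\varepsilon^\nu w(\theta)\ \equiv\ \iota'_\varepsilon(\rho'_\varepsilon(\theta)).
\end{align*}
The second line uses that $\rme^{\tau h}$ is $O(\varepsilon)$-close to the identity in the $C^1$ norm. The last congruence uses the same fact for $\iota'_\varepsilon$, together with $\rho_\varepsilon(\theta)=\theta+O(\varepsilon)$. This is (\ref{invariance}) for $\nu+1$.
\end{proof}

The following is our main result. By Proposition \ref{cases}, it applies to every compact connected manifold of singularities that satisfies (\ref{hautus}).

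\begin{theorem}
\label{main}
Let $K$ be a nonresonant invariant submanifold of the drift of $\Sigma_M$, and assume the LARC at the points of $K$. Then there is a control set $D$ with a nonempty interior such that $\cl(\inner D)$ contains a nonempty, compact, $\varphi$-invariant subset of $K$. Moreover, $K\subset\cl(\inner D)$ in each of the following cases:
\begin{itemize}
\item[(a)] every orbit of the drift in $K$ is dense in $K$, as for a singularity, a periodic orbit or a quasi-periodic torus;
\item[(b)] $K$ is contained in an orbit of a connected group of symmetries.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{formal} with $\nu=2s+1$. By (\ref{correction}) and (\ref{invariance}), there is $\varepsilon_0>0$ such that $\iota_\varepsilon(\theta)\prec\iota_\varepsilon(\rho_\varepsilon(\theta))$ for all $\theta\in K$ and $0<\varepsilon\leq\varepsilon_0$. On $P:=K\times(0,\varepsilon_0]$, define the continuous maps
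$$\iota(\theta,\varepsilon):=\iota_\varepsilon(\theta)\in M,\qquad\rho(\theta,\varepsilon):=(\rho_\varepsilon(\theta),\varepsilon)\in P,$$
and the sets
$$R(p):=\{q\in P;\ \iota(p)\prec\iota(q)\},\qquad p\in P.$$
Each $R(p)$ is open in $P$ and contains $\rho(p)$. By transitivity, $q\in R(p)$ implies $R(q)\subset R(p)$. We proceed in three steps.

{\bf Step 1:} Every $R(p)$ projects onto the whole interval $(0,\varepsilon_0]$.

Let $q_i\in R(p)$ converge to $q\in P$. Since $\iota(q)\prec\iota(\rho(q))$ and $\prec$ is open, we have $\iota(q_i)\prec\iota(\rho(q))$ for large $i$, and so $\rho(q)\in R(p)$. The map $\rho$ preserves the coordinate $\varepsilon$. Hence $R(p)$ and its closure in $P$ have the same projection. This projection is nonempty and open, and it is closed because $K$ is compact.

{\bf Step 2:} There are $q\in P$ and a control set $D$ such that $\iota(R(q))\subset\inner D$.

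Let $S:=K\times\{\varepsilon_0\}$. The sets $\{p\in S;\ q\in R(p)\}$, with $q\in S$, are open in $S$, and they cover it because $\rho(p)\in R(p)$. So there is a finite set $J\subset S$ that meets $R(p)$ for all $p\in S$. By Step 1 and transitivity, $J$ meets $R(p)$ for all $p\in P$.

Choose $p_0\in P$ such that $R(p_0)\cap J$ has as few elements as possible, and let $q\in R(p_0)\cap J$. If $p\in R(q)$, then $R(p)\cap J\subset R(p_0)\cap J$. By minimality these sets are equal, and so $q\in R(p)$. We have shown that
$$\iota(q)\prec\iota(p)\prec\iota(q)\qquad\mbox{for all }p\in R(q).$$
The step follows from items 2 and 3 of Proposition \ref{basic}.

{\bf Step 3:} The set $\Lambda$ of all $\theta\in K$ such that $(\theta,0)$ is a limit of points of $R(q)$ is nonempty, compact, positively $\varphi$-invariant, and contained in $\cl(\inner D)$.

The set is closed, and it is nonempty by Step 1. It lies in $\cl(\inner D)$ by Step 2 and the equality $\iota_0(\theta)=\theta$.

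For the intrinsic distance of $K$, the map $\varphi_\varepsilon|_K$ has Lipschitz constant at most $\rme^{C\varepsilon}$, and it is $C\varepsilon^2$-close to $\rho_\varepsilon$, for some $C>0$. By induction on $j$, the iterate $\rho_\varepsilon^j$ is $Cj\varepsilon^2\rme^{Cj\varepsilon}$-close to $\varphi_{j\varepsilon}|_K$. Now let $(\theta_i,\varepsilon_i)\in R(q)$ tend to $(\theta,0)$, fix $t>0$, and put $j_i:=\lfloor t/\varepsilon_i\rfloor$. The points $\rho^{j_i}(\theta_i,\varepsilon_i)$ belong to $R(q)$ and tend to $(\varphi_t(\theta),0)$. Hence $\varphi_t(\Lambda)\subset\Lambda$.

\medskip

To conclude, $\bigcap_{t\geq0}\varphi_t(\Lambda)$ is a nonempty, compact, invariant subset of $K\cap\cl(\inner D)$. In case (a) it equals $K$. In case (b), $\cl(\inner D)$ is invariant under the group by Proposition \ref{basic}, so it contains every orbit that it meets.
\end{proof}

For a single singularity, the theorem reads as follows.

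\begin{corollary}
\label{point}
Let $x_0$ be a singularity of the drift at which the LARC holds. Put $A:=A_{x_0}$ and $Bu:=Y_u(x_0)$. If $\det A\neq0$, or if
$$0\in\inner\Omega\qquad\mbox{and}\qquad\rank(A\ \ B)=\dim M,$$
then $x_0$ lies in the closure of a control set with a nonempty interior.
\end{corollary}

\begin{remark}
The closure cannot be replaced by the interior. The system $\dot x=u$, $\dot y=-y+x^2$, $|u|\leq1$, satisfies the hypotheses at the origin, but no point with $y<0$ can be reached from there.
\end{remark}

\begin{remark}
Theorem \ref{main} does not come from a persistence property of $K$. For the drift $\dot\theta=0$, $\dot z=iz$ on $\T\times\C$, the circle $\{z=0\}$ satisfies (\ref{hautus}). The vector fields
$$\dot\theta=1/k,\qquad\dot z=iz+\rme^{-k}\rme^{ik\theta}$$
converge to this drift with all derivatives as $k\to\infty$. Yet their solutions $z(t)=\rme^{it}(z_0+t\rme^{-k}\rme^{ik\theta_0})$ are all unbounded.
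\end{remark}

\subsection{The degenerate case}

If (\ref{hautus}) fails, or if the singularities do not form a manifold, a topological hypothesis can be used instead. The Poincar\'e--Hopf index $\ind(Z,U)\in\Z$ is defined for a continuous vector field $Z$ whose zeros in the open set $U$ form a compact set. It vanishes when there are no zeros. It is additive over finitely many disjoint open subsets of $U$ that together contain all the zeros. It is constant along any homotopy whose zeros in $U\times[a,b]$ form a compact set (see \cite{FPS}).

\begin{theorem}
\label{index}
Let $U\subset M$ be an open set in which the singularities of the drift form a compact set $K$. If $\ind(\XC,U)\neq0$ and the LARC holds on $K$, then the closure of some control set with a nonempty interior meets $K$.
\end{theorem}

\begin{proof}
Shrinking $U$, we may assume that $\cl U$ is compact, that $K$ is the zero set of $\XC$ in $\cl U$, and that (\ref{correction}) holds for $x\in\cl U$ and $v=0$. Using the Riemannian exponential map, define
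$$Z_\varepsilon(x):=\varepsilon^{-1}\exp_x^{-1}\left(\Phi_\varepsilon(x,0)\right),\qquad x\in\cl U,\quad 0<\varepsilon\leq\varepsilon_0.$$
By (\ref{firstorder}), $Z_\varepsilon\to\XC$ uniformly as $\varepsilon\to0$. For $\varepsilon_0$ small, the $Z_\varepsilon$ thus have no zeros on $\partial U$, and $\ind(Z_\varepsilon,U)\neq0$.

If $Z_\varepsilon(x)=0$, then $x\prec x$ by (\ref{correction}), so $x$ is an interior point of a control set. Hence the set $\ZC:=\{(x,\varepsilon);\ Z_\varepsilon(x)=0\}$ is the disjoint union of the relatively open sets
$$\ZC_D:=\ZC\cap\left(\inner D\times(0,\varepsilon_0]\right),$$
where $D$ runs over the control sets. Each $\ZC_D$ is then also closed in $\ZC$, and its part over a compact interval of values of $\varepsilon$ is compact. It follows that $n_D:=\ind(Z_\varepsilon,U\cap\inner D)$ is defined and independent of $\varepsilon$.

Only finitely many of the sets $\inner D$ contain a zero of $Z_{\varepsilon_0}$, and the corresponding $n_D$ add up to $\ind(\XC,U)$. So $n_D\neq0$ for some $D$. For every $\varepsilon$, the field $Z_\varepsilon$ then has a zero in $U\cap\inner D$. As $\varepsilon\to0$, these zeros accumulate at a point of $K$.
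\end{proof}

\subsection{Uniqueness}

Uniqueness needs some global structure (see Example \ref{two}). We keep only a relative version of identity (\ref{translation}).

\begin{definition}
Let $\pi:M\to B$ be a principal bundle with group $H$ that maps the vector fields of $\Sigma_M$ to those of a system $\Sigma_B$ with the same control range. We call $\Sigma_M$ an {\bf elementary extension} of $\Sigma_B$ if
\begin{equation}
\label{twisted}
\phi_{t,{\bf u}}(xh)=\phi_{t,{\bf u}}(x)\psi_t(h)\qquad\mbox{for all }t\in\R,\ {\bf u}\in\UC,\ x\in M,\ h\in H,
\end{equation}
where either $H$ is compact and connected and $\psi_t=\mathrm{id}$, or $H$ is a finite-dimensional real vector space and $\psi_t=\rme^{tL}$ with $\det L\neq0$. A {\bf regular extension} is a finite composition of elementary ones.
\end{definition}

The proof below reduces the problem to a semigroup acting on one fiber, as in \cite{BS}. The use of fixed points and of elements of finite order is taken from \cite{DR, DS1}.

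\begin{theorem}
\label{lifting}
Let $\Sigma_M$ be a regular extension of $\Sigma_B$, with projection $\pi$, and assume the strong LARC on $M$. Then the relation $\pi(\inner D)\subset\inner E$ defines a bijection between the control sets $D$ of $\Sigma_M$ and the control sets $E$ of $\Sigma_B$ that have a nonempty interior. In particular, if $B$ is a point or $\Sigma_B$ is controllable, then $\Sigma_M$ has exactly one control set with a nonempty interior.
\end{theorem}

\begin{proof}
The strong LARC passes to quotients, so it suffices to treat an elementary extension. In the vector case, an $L$-invariant subspace $H'\subset H$ splits it into the two elementary extensions $M\to M/H'\to B$. We may therefore assume that $L$ is irreducible. Its spectrum is then one real number or one pair of conjugate numbers.

Since $\pi$ is open, $x\prec y$ implies $\pi(x)\prec\pi(y)$. By Corollary \ref{exact} and Proposition \ref{basic}, each nonempty $\inner D$ is mapped into the interior of exactly one control set. We now fix $E$ with a nonempty interior and show that exactly one $D$ lies over it.

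Write $x\prec_Ty$ if $(x,y,T)$ is an interior point of $\{(x',y',T');\ T'>0,\ y'\in\OC^+_{T'}(x')\}$. This relation implies $x\prec y$.

{\bf Step 1:} For $x\in\pi^{-1}(\inner E)$, the open set $S_x:=\{(h,T)\in H\times\R;\ x\prec_Txh\}$ is nonempty.

By the strong LARC, the system on $M\times\R$ obtained by adding the equation $\dot\tau=1$ satisfies the LARC. Lemma \ref{ball}, applied to it at $(x,0)$, gives $T_1>0$ and a point $y$ with $x\prec_{T_1}y$ and $\pi(y)\in\inner E$. By Corollary \ref{exact}, some control steers $\pi(y)$ to $\pi(x)$ in a time $T_2$. The same control steers $y$ to a point $xh$, and so $x\prec_{T_1+T_2}xh$.

\medskip

For $(h,T)\in S_x$, put $f(k):=h\psi_T(k)$. By (\ref{twisted}), the homeomorphism $(x',y',T')\mapsto(x'k,y'\psi_{T'}(k),T')$ preserves the relation $y'\in\OC^+_{T'}(x')$. Hence
\begin{equation}
\label{fiber}
xk\prec xf(k)\qquad\mbox{for all }k\in H.
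\end{equation}

{\bf Step 2:} If $H$ is compact, or if $L$ has eigenvalues $\pm i\omega$, then exactly one $D$ lies over $E$, and $\inner D=\pi^{-1}(\inner E)$.

We can choose $(h,T)\in S_x$ so that $f$ has finite order. If $H$ is compact, take $h$ of finite order; such elements are dense, since every element lies in a torus. In the other case, take $\omega T/2\pi$ rational and not an integer; then $f$ is conjugate to a rotation of finite order.

Iterating (\ref{fiber}) gives $xk\prec xk$ for all $k$. Thus each fiber over $\inner E$ is covered by interiors of control sets. Being connected, it lies in a single one. Any point over $\inner E$ can be steered into any fiber over $\inner E$, so these control sets coincide by item 2 of Proposition \ref{basic}.

{\bf Step 3:} If the eigenvalues of $L$ have nonzero real part, then exactly one $D$ lies over $E$.

Here $1-\rme^{TL}$ is invertible, so $f$ has a fixed point $k$. By (\ref{fiber}), $xk$ is an interior point of a control set, which lies over $E$.

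Let $D_1,D_2$ lie over $E$ and take $x_i\in\inner D_i$. By Corollary \ref{exact}, $x_1$ lies on a trajectory that is periodic, together with its control ${\bf u}$, with some period $T>0$. Then
$$\phi_{jT,{\bf u}}(x_1k)=x_1\psi_{jT}(k)\qquad\mbox{for all }j\geq1,\ k\in H.$$
If the real part is negative, steer $x_2$ to a point $x_1k$. Since $x_1\psi_{jT}(k)\to x_1$, we get $x_1\in\cl\OC^+(x_2)$. If it is positive, lift backwards from $x_2$ a trajectory going from $\pi(x_1)$ to $\pi(x_2)$. This gives $k$ with $x_2\in\OC^+(x_1k)$. For large $j$, the point $x_1\psi_{-jT}(k)$ lies in $\inner D_1\subset\OC^+(x_1)$, and it can be steered to $x_1k$. Hence $x_2\in\OC^+(x_1)$. In both cases the indices $1$ and $2$ can be exchanged, and so $D_1=D_2$.
\end{proof}

\begin{corollary}
On $\R^{n_1}\times\cdots\times\R^{n_p}$, consider
$$\dot x_i=L_ix_i+f_{i0}(x_1,\ldots,x_{i-1})+\sum_{j=1}^mu_jf_{ij}(x_1,\ldots,x_{i-1}),\qquad i=1,\ldots,p,$$
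with invertible matrices $L_i$ and arbitrary smooth maps $f_{ij}$. If the strong LARC holds everywhere, there is exactly one control set with a nonempty interior, and its closure contains the unique singularity of the drift.
\end{corollary}

\begin{proof}
Dropping the last block is an elementary extension, so the system is a regular extension of a point. The equation $\XC=0$ is solved uniquely block by block, and the linearization is block triangular and invertible. Apply Theorem \ref{lifting} and Corollary \ref{point}.
\end{proof}

\subsection{The case of LCSs}

\begin{corollary}
\label{lcs}
Let $\Sigma_G$ be an LCS satisfying the LARC on a connected Lie group $G$.
\begin{enumerate}
\item Suppose that the Lie algebra $\fk$ of some compact connected subgroup $K\subset F$ satisfies $\fg=A\fg+\fk+\{Y_v;\ v\in V\}$. Then there is a control set $D$ with $F\subset\cl(\inner D)$. This applies whenever $G_0$ is compact.
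\item Let $N\subset G$ be a closed, connected, nilpotent, $\varphi$-invariant subgroup with $N_0$ compact. Then the control sets with a nonempty interior of $\Sigma_G$ are in bijection with those of the system induced on $G/N$.
\item Let $G$ be solvable, with nilradical $N$, and let $N_0$ be compact. If $G=N$, or if $0\in\inner\Omega$, then $\Sigma_G$ has exactly one control set with a nonempty interior, and its closure contains $G_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The hypothesis is (\ref{hautus}) at $e$. Right translations by $K$ preserve $K$, $\XC$ and the $Y^j$, so (\ref{hautus}) holds on all of $K$. By Theorem \ref{main}, some $\cl(\inner D)$ meets $K$. It is invariant under right translations by $F$, so it contains $F$. If $G_0$ is compact, take $K=G_0$ and use Remark \ref{compactkernel}.

2. By Remark \ref{compactkernel}, $\varphi_t$ fixes $N_0$ pointwise. So $G\to G/N_0$ is an elementary extension, by (\ref{translation}). The group $N_0$ is central in $N$, because the adjoint action of its elements on $\fn$ is both unipotent and semisimple. The derivation induced on $\fn/\fn_0$ is invertible.

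As in \cite[Proposition 2.3]{DR}, it follows that $N/N_0$ is simply connected. Indeed, the kernel of its universal covering is discrete and invariant under the lifted flow, so it consists of singularities. But the exponential map of the covering group is a diffeomorphism that conjugates this flow to its linearization, whose only singularity is the origin.

Let $N=N^1\supset\cdots\supset N^p=N_0$ be the preimages of the terms of the lower central series of $N/N_0$. They are closed and $\varphi$-invariant. Each $N^i/N^{i+1}$ is a vector group on which $A$ induces an invertible map. By (\ref{translation}), each $G/N^{i+1}\to G/N^i$ is an elementary extension, and Theorem \ref{lifting} applies.

3. If $0\in\inner\Omega$, we take $V=\R^m$. Every derivation of a solvable Lie algebra has its image in the nilradical \cite[Chapter III]{Jacobson}. Hence $G/N$ is abelian and the induced drift vanishes. By the LARC, the $Y^j$ span $\fg/\fn$. So either $G/N$ is a point or the induced system is controllable. By item 2, there is exactly one control set $D$ with a nonempty interior. Moreover, $\fg=A\fn+\fn_0+\{Y_v;\ v\in V\}$, and item 1 with $K=N_0$ gives $e\in\cl(\inner D)$.

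Finally, $\fn_0=\fn\cap\fg_0$ is an ideal of $\fg_0$ that contains $A\fg_0$. Thus $G_0$ normalizes $N_0$, and $\varphi_t(g)\in gN_0$ for all $g\in G_0$. By (\ref{translation}), $G_0$ acts on $G/N_0$ from the right by symmetries. By Step 2 of Theorem \ref{lifting}, $\inner D$ is the preimage of the interior of a control set in $G/N_0$. Proposition \ref{basic} now shows that $(\inner D)G_0=\inner D$, and hence $G_0\subset\cl D$.
\end{proof}

\begin{remark}
When $\Omega$ is a compact convex neighborhood of the origin, item 3 is the theorem of \cite{DS1}, and its case $G=N$ is the main theorem of \cite{DR} with the corrected hypothesis. On nilpotent groups, the statement above holds for every control range that contains the origin and spans $\R^m$.
\end{remark}

\section{Examples}

The examples below show what happens when our hypotheses are weakened. They all use the following consequence of property (ii): a continuous function that is nondecreasing along all trajectories starting in a control set is constant on that set.

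\begin{example}
\label{counter}
{\it An LCS on a nilpotent group with the LARC, a compact set of singularities, and no control set with a nonempty interior.}

Let $N=\R^4\times\T$, with coordinates $g=(x_1,x_2,y,z,w)$ and product
$$gg'=(x_1+x_1',\ x_2+x_2',\ y+y',\ z+z'+yx_2',\ w+w'+yx_1').$$
This is a connected two-step nilpotent group. The maps
$$\varphi_t(g)=\left(\rme^t(x_1+tx_2),\ \rme^tx_2,\ \rme^{-t}y,\ z,\ w+tz\right)$$
form a flow of automorphisms, since they turn the pair $(yx_2',\,yx_1')$ into $(yx_2',\,yx_1'+tyx_2')$. With the right-invariant vector field $Y=(0,1,1,x_2,x_1)$ and $\Omega=[-1,1]$, we obtain the LCS
$$\dot x_1=x_1+x_2,\quad\dot x_2=x_2+u,\quad\dot y=-y+u,\quad\dot z=ux_2,\quad\dot w=z+ux_1.$$
The singularities of the drift form the circle $\{0\}\times\T$. In the coordinate basis of $T_eN$,
$$Y=e_2+e_3,\qquad AY=e_1+e_2-e_3,\qquad A^2Y=2e_1+e_2+e_3.$$
These vectors span the same space as $e_1,e_2,e_3$. The brackets $[e_2,e_3]$ and $[e_1,e_3]$ equal $e_4$ and $e_5$ up to sign, so the LARC holds. However,
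$$\frac{d}{dt}\left(\frac{x_2^2}{2}-z\right)=x_2^2\geq0$$
along every trajectory. Each control set therefore lies in a level set of $x_2^2/2-z$, and has an empty interior.

The argument for \cite[Theorem 3.4]{DR} assumes that the derivation becomes invertible on the quotient by the singularities. Here $Ae_4=e_5$, so the class of $e_4$ lies in the kernel of the induced derivation. The generalized kernel is the noncompact cylinder with coordinates $(z,w)$. The example thus contradicts neither the regular case \cite[Theorem 3.2]{DR} nor the theorem of \cite{DS1}.
\end{example}

\begin{example}
\label{sharp}
{\it The rank hypothesis of Corollary \ref{point} cannot be weakened.}

Let $A$ be an $n\times n$ matrix and $B\neq0$ an $n\times m$ matrix with $\rank(A\ \ B)<n$. (The LARC at a singularity forces $B\neq0$.) We construct an analytic system on $\R^n$, with linearization $(A,B)$ at the origin, that satisfies the strong LARC everywhere and has no control set with a nonempty interior, whatever the control range.

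Choose a linear form $\ell\neq0$ with $\ell A=0$ and $\ell B=0$. Let $b$ be a nonzero column of $B$, and $\lambda$ a linear form with $\lambda(b)=1$. Take a basis $f_2,\ldots,f_{n+1}$ of $\R^n$ with $\ell(f_2)=1$ and $\ell(f_i)=0$ for $i\geq3$, and consider
$$\dot x=Ax+\sum_{i=2}^{n+1}\sin^i(\lambda(x))f_i+Bu.$$
The vector fields are globally Lipschitz, hence complete, and the linearization is $(A,B)$.

Suppose that a covector $\eta$ annihilates $(\ad b)^k\XC(x)$ for all $k\geq2$. Then the derivatives of order at least two of $\tau\mapsto\sum_i\eta(f_i)\sin^i\tau$ vanish at $\lambda(x)$. This analytic function is therefore affine. It is bounded and vanishes at $0$, so it is zero, and $\eta=0$. This proves the strong LARC. On the other hand, $\frac{d}{dt}\ell(x)=\sin^2(\lambda(x))\geq0$, so every control set lies in a hyperplane.

Consequently, for $0\in\inner\Omega$ and $B\neq0$, the LARC guarantees a control set with a nonempty interior for all systems with linearization $(A,B)$ if and only if $\rank(A\ \ B)=n$.
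\end{example}

\begin{example}
\label{two}
{\it A nonresonant circle of singularities that is not contained in the closure of any control set with a nonempty interior.}

On $\R\times\T$, consider
$$\dot x=-x+u,\qquad\dot\theta=x^2\left(\sin\theta+\frac x2\right),\qquad\Omega=[-1,1].$$
The singularities of the drift form the circle $K=\{x=0\}$, which satisfies (\ref{hautus}). The strong LARC holds, since $(\ad\partial_x)^3\XC=3\partial_\theta$.

The function $\max\{|x|,1\}$ is nonincreasing along trajectories. So the control sets with a nonempty interior lie in the positively invariant strip $|x|\leq1$. In this strip, $\cos\theta$ is nonincreasing wherever $|\sin\theta|\geq1/2$. Hence $\max\{-1/2,\min\{\cos\theta,1/2\}\}$ is nonincreasing there. It follows that each control set with a nonempty interior lies in $\{\cos\theta\geq1/2\}$ or in $\{\cos\theta\leq-1/2\}$, and its closure cannot contain $K$.

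Both regions do contain such a control set. Indeed, $X_{1/2}$ has two singularities with invertible linearization, given by $x=1/2$, $\sin\theta=-1/4$, one in each region. Corollary \ref{point} applies to both, with $X_{1/2}$ as the drift and $\Omega-1/2$ as the control range.
\end{example}

\begin{remark}
The last example separates the three conclusions known for LCSs on nilpotent groups. Existence is local, and holds for every smooth system that satisfies (\ref{hautus}) and the LARC on $K$. Uniqueness, and the inclusion of all of $K$ in the closure, both need further structure, such as that of Theorem \ref{lifting} and of cases (a) and (b) of Theorem \ref{main}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ADZ} V. Ayala, A. Da Silva and G. Zsigmond, {\it Control sets of linear systems on Lie groups}, Nonlinear Differ. Equ. Appl. 24, 8 (2017).

\bibitem{BS} C. J. Braga Barros and L. A. B. San Martin, {\it On the action of semigroups in fiber bundles}, Mat. Contemp. 13 (1997), 1--19.

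\bibitem{CK} F. Colonius and W. Kliemann, {\it The Dynamics of Control}, Birkh\"auser (2000).

\bibitem{CSS} F. Colonius, A. J. Santana and J. Setti, {\it Control sets for bilinear and affine systems}, arXiv:2106.01204.

\bibitem{CS} F. Colonius and M. Spadini, {\it Uniqueness of local control sets}, J. Dyn. Control Syst. 9 (2003), 513--530.

\bibitem{Coron} J.-M. Coron, {\it Linearized control systems and applications to smooth stabilization}, SIAM J. Control Optim. 32 (1994), 358--386.

\bibitem{DS1} A. Da Silva, {\it Existence and uniqueness of control sets with a nonempty interior for linear control systems on solvable groups}, arXiv:2501.07757.

\bibitem{DS2} A. Da Silva, {\it Open reachable sets and control sets for linear control systems on Lie groups}, arXiv:2612.26591.

\bibitem{DR} A. Da Silva and A. F. P. Rojas, {\it Weak condition for the existence of control sets with a nonempty interior for linear control systems on nilpotent groups}, arXiv:2311.07364.

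\bibitem{FPS} M. Furi, M. P. Pera and M. Spadini, {\it A set of axioms for the degree of a tangent vector field on differentiable manifolds}, Fixed Point Theory Appl. (2010), Art. ID 845631.

\bibitem{Jacobson} N. Jacobson, {\it Lie Algebras}, Interscience (1962).

\bibitem{Jouan} Ph. Jouan, {\it Controllability of linear systems on Lie groups}, J. Dyn. Control Syst. 17 (2011), 591--616.

\bibitem{Kawan} C. Kawan, {\it Uniformly hyperbolic control theory}, arXiv:1511.08138.

\bibitem{Krener} A. J. Krener, {\it A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control 12 (1974), 43--52.

\bibitem{MacKay} R. S. MacKay, {\it Slow manifolds}, in Energy Localisation and Transfer, World Scientific (2004), 149--192.

\bibitem{Sontag} E. D. Sontag, {\it Universal nonsingular controls}, Systems Control Lett. 19 (1992), 221--224.

\bibitem{Sussmann} H. J. Sussmann, {\it A general theorem on local controllability}, SIAM J. Control Optim. 25 (1987), 158--194.

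\end{thebibliography}

\end{document}
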